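\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\begin{document}

\title{The Deterministic Linear Capacity of $K$-Node Relay Networks with Series-Parallel Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ nodes that exchange private messages through one relay, over reciprocal linear deterministic channels with arbitrary gains. We ask how the graph of communicating pairs decides whether detour schemes are optimal. If this graph is series-parallel, we show that detours achieve every rate tuple that linear codes can achieve, although the one-sided genie bound may be loose. For unrestricted codes, we determine exactly the graphs on which the genie bound is the capacity region for every choice of gains. A seven-node example shows that the first result does not extend to planar graphs.
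\end{abstract}

\section{Introduction}
The deterministic model of Avestimehr, Diggavi, and Tse \cite{adt} replaces a noisy link by a number of noiseless bit levels. In \cite{pairs}, the authors found the capacity region of the multi-pair bidirectional relay network in this model, using a relay that only reorders the XORs it receives. The one-sided genie bound, and the idea of detouring a bit through a third node, were introduced in \cite{mokhtar}. The network in which three nodes all exchange messages was solved in \cite{ychannel}. Then, Zewail, Nafie, Mohasseb, and El Gamal \cite{source} showed that detours meet the genie bound for four nodes, and argued that the same two tools should solve the $K$-node network. Their result was extended to non-reciprocal channels and relay messages in \cite{relaymsg}.

Larger networks have been studied when all nodes have access to the same signal dimensions. Codes built on directed cycles of messages were used in \cite{neely} for broadcast relay networks and in \cite{cyclic} for the MIMO Y-channel. The work closest to ours is that of Yu and Neely \cite{yu}, who proved that such codes are optimal for unicast index coding on planar graphs. This covers the downlink of our network when the traffic is planar and all gains are equal.

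With unequal gains, a new difficulty appears. Each cycle of messages saves one level, but a group of weak nodes benefits only if the whole cycle lies inside the group. The best cycles for the weak nodes may therefore differ from the best cycles for the whole network. This paper asks which traffic graphs are free of this conflict, and whether coding can overcome it when it occurs.

We answer the first question completely, for arbitrary codes. For the second, we prove that no linear code beats detours on any series-parallel graph, for any number of nodes and any reciprocal gains. We also give a planar network with two gain values in which a linear code does beat them. Excluded minors have been used to rule out a coding advantage for single-source multicast \cite{yin} and for undirected multiple unicast \cite{minor}. Those settings have no counterpart of the nested uplink and downlink constraints treated here.

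Section II gives the model and the results. Section III proves achievability, and Section IV develops the upper bounds. Section V contains two numerical examples, and Section VI concludes.

\section{Main Result}
There are no direct links between the nodes. Node $v$ has gain $n_v$ to and from the relay, and we label the nodes so that $n_1\geq\dots\geq n_K$. In each round, node $v$ transmits on levels $1,\dots,n_v$, and the relay receives the XOR of the bits on each level. The relay then transmits $n_1$ bits, of which node $v$ hears the first $n_v$.

Messages are independent and uniform, and every encoder may use all that it has received so far. The \emph{capacity region} consists of the limiting rates of codes with vanishing error probability. The \emph{linear capacity region} is defined in the same way, with all encoding, relaying, and decoding maps linear over $\mathbb F_2$.

The \emph{traffic graph} $G$ is a simple undirected graph on the nodes. Each edge $uv$ carries two private messages, with rates $R_{uv},R_{vu}\geq0$, which we view as opposite arcs. Other pairs have no messages, although a code may pass bits between them. Two opposite arcs count as a directed cycle.

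Let $S_m=\{m,\dots,K\}$. Let $I_m$ be the total rate of the messages whose receiver is in $S_m$, and $O_m$ the total rate of those whose sender is in $S_m$. Let $\tau_m$ be the least total rate of a set of messages that meets every directed cycle inside $S_m$. The \emph{genie region} is given by
\begin{equation}\label{genie}
\max(I_m,O_m)-\tau_m\leq n_m,\qquad 1\leq m\leq K.
\end{equation}
The left side is the largest rate of an acyclic set of messages that are all received in $S_m$ or all sent from $S_m$. This quantity grows with the node set, so cuts other than the $S_m$ add nothing. For $G=K_4$, (\ref{genie}) is the region of \cite{source}.

A \emph{packing} gives each directed cycle $C$ a weight $\lambda_C\geq0$, so that the cycles through any arc $uv$ have total weight at most $R_{uv}$. Let $\Lambda_m$ be the total weight of the cycles inside $S_m$. The \emph{detour region} consists of the rate tuples for which one packing satisfies
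\begin{equation}\label{detour}
\max(I_m,O_m)-\Lambda_m\leq n_m,\qquad 1\leq m\leq K.
\end{equation}
The cycles whose least node is $m$ form a flow from $m$ back to $m$ inside $S_m$. Hence (\ref{detour}) can be tested by a linear program of polynomial size.

A graph is \emph{series-parallel} if it has no $K_4$ minor. This class includes all outerplanar graphs.

\begin{thm}\label{sp}
If $G$ is series-parallel, then for all gains the linear capacity region equals the detour region. Moreover, if an error-free linear code has rates $R_{uv}$ over $N$ rounds, then (\ref{detour}) holds for a packing in which every $N\lambda_C$ is an integer.
\end{thm}

An \emph{ear} of a subgraph is a path that shares only its two distinct end nodes with that subgraph. A path is \emph{long} if it has an inner node. A cycle of $G$ is \emph{two-eared} if it has two long ears with no common inner node and with different pairs of ends. A \emph{theta} is a union of two or more internally disjoint paths between two nodes, called its poles. The \emph{blocks} of $G$ are its bridges and its maximal 2-connected subgraphs.

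\begin{thm}\label{class}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every assignment of gains to the nodes of $G$, the capacity region equals the genie region.
\item[(b)] $G$ has no two-eared cycle.
\item[(c)] Each block of $G$ is an edge, a theta, or a subdivision of $K_4$ in which no two disjoint edges are both subdivided.
\end{enumerate}
When these hold, the capacity region also equals the detour region.
\end{thm}

Theorem \ref{class} allows nonlinear codes. We prove (c)$\Rightarrow$(a) in Sections III and IV-A, (a)$\Rightarrow$(b) in Section IV-B, and (b)$\Rightarrow$(c) in the Appendix.

\section{Achievability}
\subsection{The Detour Scheme}
In the Simple Ordering Scheme (SOS) of \cite{pairs,source}, two nodes exchange one bit in each direction on a single level, and the relay returns the XOR. We reduce every cycle to such exchanges, using the three-node detours of \cite{source}.

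\begin{lemm}\label{ach}
For every $G$, the detour region is achieved by linear codes that use the SOS and send each bit through at most one intermediate node.
\end{lemm}
\begin{proof}
It suffices to treat rational rates and weights. Group the rounds into frames of length $N$, where $N$ clears all denominators. In each frame, node $v$ reaches $Nn_v$ levels, and these sets of levels are nested.

Consider one of the $N\lambda_C$ unit copies of a cycle $C$, and let $v$ be its least node. A bit from $a$ to $b$ on $C$, with $a,b\neq v$, is sent to $v$, which forwards it to $b$ in the next frame. Every node $u\neq v$ of $C$ now exchanges one bit in each direction with $v$ per frame. Give this exchange one uplink level and one downlink level, both labeled $u$. A bit from $a$ to $b$ that belongs to no cycle gets an uplink level labeled $a$ and a downlink level labeled $b$.

On each link, a copy of $C$ uses $|C\cap S_m|$ labels from $S_m$, or one fewer if $C$ lies inside $S_m$. So the labels in $S_m$ occupy $N(O_m-\Lambda_m)$ uplink levels and $N(I_m-\Lambda_m)$ downlink levels. Allocate the levels in decreasing order of label. By (\ref{detour}), each level is within reach of its labeling node, and thus of every stronger node. The one extra frame needed for forwarding does not affect the limiting rates.
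\end{proof}

\subsection{Meeting the Genie Bound}
Every packing has $\Lambda_m\leq\tau_m$. Under condition (c), equality can be reached at all cuts at once.

\begin{lemm}\label{simul}
If $G$ satisfies (c), then every rate tuple has a packing with $\Lambda_m=\tau_m$ for all $m$.
\end{lemm}
\begin{proof}
Both quantities add over blocks, so consider one block. Note that $\tau_m$ is the least total rate of backward arcs over all orderings of $S_m$, and exactly one of two opposite arcs is backward. We may therefore give each 2-cycle the weight $\min(R_{uv},R_{vu})$, subtract it, and assume that each edge is used in at most one direction.

A remaining cycle uses each path of the theta, or each subdivided edge of $K_4$, either entirely or not at all. Treat each such path as one arc, whose capacity is the least rate along it. An inconsistently directed path gets capacity zero and an arbitrary direction. The \emph{grade} of a path or cycle is its least node.

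For a theta, list the capacity in each of the two directions by decreasing grade, and pair the two lists. Then $\Lambda_m$ is the smaller of the two total capacities of grade at least $m$. Cutting the paths on the smaller side shows that $\tau_m\leq\Lambda_m$.

For a subdivided $K_4$, we have a tournament on four nodes. If it is not strongly connected, it has at most one cycle, which we saturate. Otherwise its arcs can be named $ab,bc,cd,da,ac,bd$, and its cycles are
\[
T_0=abcd,\qquad T_1=abd,\qquad T_2=acd.
\]
One of $ac,bd$ is not subdivided. Reversing all arcs exchanges their roles, so assume it is $bd$. Then the grade of $T_1$ is at least that of $T_0$. Give the cycles the largest possible weights, in decreasing order of grade and with $T_1$ before $T_0$.

Fix $m$, and pause when exactly the cycles inside $S_m$ have been treated. Each of them contains a saturated arc. It suffices to find saturated arcs that meet every treated cycle and meet no cycle of positive weight twice, since their total capacity is then $\Lambda_m$. If $da$ is saturated, take $da$. Otherwise there are three cases.
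\begin{itemize}
\item $T_0$ is untreated. Take one saturated arc from each treated cycle.
\item $T_0$ is treated and $T_1$ alone saturates $ab$. Then $T_0$ has weight zero. Take $ab$, and a saturated arc of $T_2$ if $T_2$ is treated.
\item $T_0$ is treated and $T_1$ saturates $bd$. If $cd$ is saturated, take $\{bd,cd\}$. If not, take whichever of $\{ab\}$ and $\{bd,bc\}$ is saturated, and add $ac$ if $T_2$ is treated.\qedhere
\end{itemize}
\end{proof}

\section{Upper Bounds}
\subsection{The One-Sided Genie Bound}
We recall the argument of \cite{mokhtar,source} in the form needed below. Consider a code with $N$ rounds, and let $Z$ be all that the relay receives. Write $W$ for all messages, $W_A$ for those in a set $A$, and $U_m$ for those sent from outside $S_m$. Given $U_m$ and the past of $Z$, the transmissions from outside $S_m$ are known. The other transmissions occupy $n_m$ levels, so
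\begin{equation}\label{up}
H(Z\mid U_m)\leq Nn_m .
\end{equation}
By Fano's inequality, the output of a node and the messages it sends determine the messages it receives, up to entropy $o(N)$.

Let $A$ attain $\tau_m$. Order $S_m$ so that every message inside $S_m$ and not in $A$ goes to an earlier node. Suppose we know the output of node $m$, the messages $W_A$, and the messages received outside $S_m$. Then we can run the decoders of $S_m$ in this order and recover $W$. This gives $I_m-\tau_m\leq n_m$.

Given $Z$, $U_m$, and $W_A$, we can first run the decoders outside $S_m$ and then proceed in the same way. With (\ref{up}), this gives $O_m-\tau_m\leq n_m$. Thus (\ref{genie}) holds for all codes. Together with Lemmas \ref{ach} and \ref{simul}, this proves (c)$\Rightarrow$(a) and the last statement of Theorem \ref{class}.

\subsection{A Bound That Couples Two Cuts}
\begin{lemm}\label{ears}
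If $G$ has a two-eared cycle, then for some gains, taking only two values, the genie region contains a tuple outside the capacity region.
\end{lemm}
\begin{proof}
Let $C$ be the cycle and $P,P'$ its ears. Name the ends of $P$ as $u,a$, where $u$ is not an end of $P'$. We orient $C$ and name the ends of $P'$ as $u',a'$ so that, starting from $u$, we meet both $a$ and $u'$ strictly before $a'$. If the ends of $P'$ lie on the same $a$--$u$ path of $C$, this is done by directing that path from $a$ to $u$. Otherwise either orientation works.

Direct $P$ from $a$ to $u$, and $P'$ from $a'$ to $u'$. Let $C_1$ consist of $P$ and the part of $C$ from $u$ to $a$. Let $C_2$ consist of $P'$ and the part of $C$ from $u'$ to $a'$. Let $e$ be the arc of $C$ leaving $u$, and $f$ the arc of $C$ entering $a'$. Let $p$ and $q$ be the last arcs of $P$ and $P'$.

Suppose that only the arcs of $C,P,P'$ have positive rate, and that the nodes of $C$ form $S_m$. Put $h(A)=H(W_A\mid Z)$ and $h^*=H(W\mid Z)$, and omit terms $o(N)$.

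The only directed cycles avoiding $p$ are $C$ and $C_2$, and both contain $f$. The only ones avoiding $q$ are $C$ and $C_1$, and both contain $e$. Successive decoding therefore gives
\[
h^*=h(f,p)=h(e,p,q).
\]
Node $u$ sends only $e$ and receives $p$, so $h(e,p)=h(e)$. Submodularity now yields
\[
h^*\leq h(f)+h(p),\qquad h^*+h(p)\leq h(e)+h(p,q).
\]
Adding these, we get
\[
H(W\mid Z)+H(W\mid Z,W_p,W_q)\leq N(R_e+R_f).
\]
Both $W_p$ and $W_q$ are part of $U_m$. Applying (\ref{up}) at the cuts $1$ and $m$ gives
\begin{equation}\label{couple}
(O_1-n_1)+(O_m-n_m)\leq R_e+R_f .
\end{equation}

Now give rate 2 to the arcs common to $C_1$ and $C_2$, and rate 1 to the other arcs of $C,P,P'$. Then $R_e=R_f=1$, $\tau_1\geq2$, $\tau_m\geq1$, and $I_m=O_m$. Give the nodes of $C$ the gain $O_m-1$, and all other nodes the gain $O_1-2$. The second gain is larger, since $O_1\geq O_m+2$.

Inequality (\ref{genie}) holds at the cuts $1$ and $m$, and hence at all cuts by monotonicity. However, (\ref{couple}) reads $3\leq2$.
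\end{proof}

\subsection{The Upper Bound for Linear Codes}
To prove Theorem \ref{sp}, we extract a packing directly from the decoders of a given code.

Let $D$ be a loopless digraph, possibly with parallel arcs, in which each arc $e$ has a positive integer \emph{grade} $w(e)$. The grade of a cycle is the least grade of its arcs. A \emph{system} on $D$ specifies a coefficient $c(e,f)\in\mathbb F_2$ whenever $e$ enters the node that $f$ leaves. All other $c(e,f)$ are zero. Vectors $x$ and $y$ indexed by the arcs are called \emph{forward} and \emph{backward}, respectively, if
\[
x_f=\sum_e c(e,f)x_e\ \ \forall f,\qquad y_e=\sum_f c(e,f)y_f\ \ \forall e.
\]
Let $F_m$ and $B_m$ be the spaces of forward and backward vectors that vanish on all arcs of grade less than $m$.

Given a linear code, let $D$ have one arc from $u$ to $v$, of grade $\min(u,v)$, for each bit of the message from $u$ to $v$. The next lemma adapts the fitting-matrix argument of \cite{bbjk} to nested levels and to the uplink.

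\begin{lemm}\label{code}
An error-free linear code with $N$ rounds yields a system on $D$ such that, for all $m$,
\[
\dim F_m\geq N(I_m-n_m),\quad \dim B_m\geq N(O_m-n_m).
\]
\end{lemm}
\begin{proof}
The receiver of bit $e$ computes it from its output and the bits it sends. This defines coefficients for which
\[
r_e(W)=W_e+\sum_f c(e,f)W_f
\]
is a linear function of that receiver's output.

The $NI_m$ forms $r_e$ with receiver in $S_m$ are functions of the $Nn_m$ bits heard by node $m$. So their dependencies $\sum_e x_er_e=0$ form a space of dimension at least $N(I_m-n_m)$. The coefficient of $W_f$ shows that each such $x$ is forward. It vanishes on arcs whose receiver is outside $S_m$, and therefore also on arcs whose sender is outside $S_m$. Hence $x\in F_m$.

Next, consider the message vectors $W$ with $U_m=0$ for which the relay receives zero on the first $n_m$ levels in every round. They form a space of dimension at least $N(O_m-n_m)$. By induction on the round, the nodes outside $S_m$ send zero, and the relay receives and sends zero on all levels. So $r_e(W)=0$ for every $e$, which means that $W$ is backward. Since $U_m=0$, it also vanishes on arcs whose receiver is outside $S_m$. Hence $W\in B_m$.
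\end{proof}

The main step is that a single family of cycles accounts for all of these spaces.

\begin{lemm}\label{key}
Suppose the underlying simple graph of $D$ has no $K_4$ minor. For every system on $D$, there is a family of arc-disjoint directed cycles that contains, for every $m$, at least $\max(\dim F_m,\dim B_m)$ cycles of grade at least $m$.
\end{lemm}
\begin{proof}
See the Appendix.
\end{proof}

The decoding error of a linear code is a linear function of $W$. So a linear code with error probability below $1/2$ is error-free. Apply Lemmas \ref{code} and \ref{key} to it, and give each resulting cycle the weight $1/N$. A cycle has grade at least $m$ exactly when it lies inside $S_m$, so this packing satisfies (\ref{detour}). The detour region is closed, and Lemma \ref{ach} completes the proof of Theorem \ref{sp}.

\section{Numerical Examples}
\subsubsection*{Example 1}
Take the gains $(5,5,4,4,4)$ and the series-parallel traffic
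\[
R_{34}=R_{45}=R_{53}=R_{41}=R_{13}=R_{52}=R_{24}=r,
\]
with all other rates zero. This is the construction of Lemma \ref{ears}, so the genie bound allows $r=1$. Inequality (\ref{couple}) reads $(7r-5)+(5r-4)\leq2r$, or $r\leq9/10$. At $r=9/10$, the weights $1/2$, $2/5$, $2/5$ on the cycles $345$, $341$, $452$ satisfy (\ref{detour}). The largest common rate over all codes is therefore $9/10$.

\subsubsection*{Example 2}
Take the gains $(9,9,8,8,8,8,8)$. Let $R_{16}=2$, give rate 1 to the messages
\[
34,\ 45,\ 56,\ 63,\ 37,\ 57,\ 71,\ 62,\ 24,
\]
and give rate zero to the others. The traffic graph is planar: it is a wheel with hub 6, rim $3457$, and two subdivided spokes.

Here $I_1=11$ and $I_3=9$, so (\ref{detour}) requires $\Lambda_1\geq2$ and $\Lambda_3\geq1$. The only usable cycle inside $S_3$ is $3456$, and removing it leaves acyclic traffic. Thus the tuple is outside the detour region.

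Nevertheless, a linear code achieves it in one round. Let $W_{16}$ and $W'_{16}$ be the two bits from node 1 to node 6. The receiver of each bit can decode it from the corresponding form below:
\begin{align*}
r_{63}&=W_{63}+W_{34}+W_{37}, & r_{34}&=W_{34}+W_{45},\\
r_{45}&=W_{45}+W_{56}+W_{57}, & r_{56}&=W_{56}+W_{63},\\
r_{16}&=W_{16}+W_{63}+W_{62}, & r_{24}&=W_{24}+W_{45},\\
r_{37}&=W_{37}+W_{71}, & r_{57}&=W_{57}+W_{71},\\
r_{71}&=W_{71}+W_{16}, & r_{62}&=W_{62}+W_{24},
\end{align*}
and $r'_{16}=W'_{16}$. These forms satisfy
\begin{gather*}
r_{63}+r_{34}+r_{45}+r_{56}+r_{37}+r_{57}=0,\\
r_{63}+r_{34}+r_{37}+r_{71}+r_{16}+r_{62}+r_{24}=0.
\end{gather*}
So the ten unprimed forms have a basis of size at most eight. The nodes send their terms of these basis forms on the first eight levels, and node 1 sends $W'_{16}$ on the ninth. The relay then knows all eleven forms.

By the first identity, the nine forms needed by nodes $3,\dots,7$ fit on eight downlink levels. By the second, one more level supplies both $r_{71}$ and $r_{62}$.

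\section{Conclusions}
We found the linear capacity region of reciprocal deterministic relay networks with series-parallel traffic, for any number of nodes and any gains. We also listed the traffic graphs on which the one-sided genie bound is tight for all gains.

The two tools proposed in \cite{source} for $K$ nodes thus have different ranges. The genie bound can fail as soon as a cycle has two long ears with different ends. Three-node detours remain optimal among linear codes on all series-parallel graphs, but not on all planar graphs. We do not know whether nonlinear codes can beat detours on the series-parallel graphs not covered by Theorem \ref{class}.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{key}}
For a node $v$, let $L_v$ be the space of vectors on the arcs at $v$ that satisfy the forward equations of the arcs leaving $v$. Giving a system is the same as giving subspaces $L_v$ on which the entering coordinates are free and determine the leaving ones.

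A \emph{form} is a sum of coordinates $x_e$, and we identify it with its coefficient vector. A vector $y$ is backward exactly when, for every $v$, the form $\sum_{e\text{ at }v}y_ex_e$ vanishes on $L_v$. For a form $\theta$ on the arcs at $v$, let $\theta^v$ be the unique form in the entering arcs that agrees with $\theta$ on $L_v$. We use two operations.

\emph{Substitution.} Let $e$ go from $u$ to $v$. Let $\theta$ be a form on the arcs between $u$ and $v$, in either direction, such that both $\theta$ and $\theta^v$ contain $x_e$. Take $\theta$ as the new coordinate on $e$ in $L_u$ and $L_v$. The entering coordinates are unchanged at $u$ and change invertibly at $v$, so we again have a system.

Forward and backward vectors are transformed bijectively. A forward vector changes only on $e$, where its value becomes $\theta(x)$. In a backward vector, $y_e$ is added to the value on every other arc of $\theta$.

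\emph{Cancellation.} Let $i$ go from $t$ to $z$, and $o$ from $z$ to $t$. Let $\theta$ be a form on the arcs between $z$ and $t$ that contains exactly one of $x_i,x_o$. Call that arc $e$ and the other $\bar e$. Suppose $\theta^z$ contains $x_i$ and $\theta^t$ contains $x_o$. Impose $\theta=0$ on $L_z$ and $L_t$, and delete $i$ and $o$. The new equation determines $x_i$ at $z$ and $x_o$ at $t$, so we again have a system.

The forward vectors with $\theta(x)=0$ restrict injectively to new forward vectors. A backward vector with $y_{\bar e}=0$ gives the new backward vector $y+y_e\theta$, which vanishes on $i$ and $o$. This linear map is injective, because $\theta^z\neq0$ implies that $\theta$ is not a backward vector of the old system.

We now use induction on the number of arcs; the case of no arcs is trivial. A change \emph{costs $k$} if it lowers each of $\dim F_m$ and $\dim B_m$ by at most one for $m\leq k$, and lowers neither for $m>k$. If a 2-cycle of grade $k$ can be deleted at cost $k$, we add it to the family given by induction and are done.

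A simple graph of minimum degree at least three contains a subdivision of $K_4$ \cite{dirac}. Hence some node $z$ has one or two neighbors. Call the arcs entering $z$ \emph{inputs} and those leaving it \emph{outputs}. We visit these arcs in non-increasing order of grade and maintain the following property.

\begin{quote}
Among the visited arcs, the input--output pairs with coefficient 1 are disjoint, and each leads from one neighbor of $z$ to the other.
\end{quote}

We call these pairs \emph{wires}, and the other visited arcs \emph{idle}. Reversing all arcs and transposing the coefficients exchanges $F_m$ with $B_m$ and preserves this property. So we may assume that the next arc is an output $o$, going to $t$, of grade $j$. Let $s$ be the other neighbor, if there is one.

Let $\phi$ be the sum of $x_i$ over the visited inputs with $c(i,o)=1$. Write $\theta\equiv\theta'$ if the two forms differ on $L_z$ by a sum of unvisited inputs. Then $x_o\equiv\phi$, and the two coordinates of each wire are equivalent. All unvisited arcs, including $o$, have grade at most $j$. Therefore, for $m>j$:
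\begin{enumerate}
\item[(i)] any form equivalent to $0$ or to $\phi$ vanishes on $F_m$;
\item[(ii)] every $y\in B_m$ vanishes on $o$ and on all idle inputs.
\end{enumerate}
For (ii), note that an idle input has nonzero coefficients only with unvisited outputs. For $m\leq j$, altering values on $o$ or on visited arcs never violates the support condition of $F_m$ or $B_m$.

\emph{Case 1: $\phi$ contains an idle input $i$ from $t$.} Cancel $i$ and $o$ with $\theta=x_o$. This retains the forward vectors with $x_o=0$ and the backward vectors with $y_i=0$. By (i) and (ii), it costs $j$. The cycle $\{i,o\}$ has grade $j$, so we are done.

\emph{Case 2: $\phi$ contains no idle input from $t$, but contains an idle input $i$ from $s$.} In $\phi$, replace the input of each wire from $t$ to $s$ by its output. This gives a form $\theta\equiv\phi$ on visited arcs between $s$ and $z$. Both $\theta$ and $\theta^z$ contain $x_i$, so we may substitute $\theta$ for $x_i$. By (i) and (ii), this costs 0.

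The previously visited outputs did not depend on $x_i$, so their equations are unchanged. In the new coordinates $x_o\equiv x_i$. Thus $(i,o)$ is a new wire, and we go on to the next arc.

In the remaining cases, $\phi$ contains only inputs of wires. Replace the input of each wire from $s$ to $t$ by its output. We obtain
\[
\phi\equiv\alpha+\beta,
\]
where $\alpha$ is a sum of wire outputs going to $t$, and $\beta$ is a sum of wire inputs coming from $t$.

\emph{Case 3: $\beta^t$ does not contain $x_o$.} Put $\theta=x_o+\alpha+\beta$. Then $\theta^t$ contains $x_o$, so we may substitute $\theta$ for $x_o$. Since $\theta\equiv0$, this costs 0 by (i) and (ii). The arc $o$ becomes idle, the other equations at $z$ are unchanged, and we go on to the next arc.

\emph{Case 4: $\beta^t$ contains $x_o$.} Let $i$ be an arc of least grade in $\beta$. Write $\alpha=\alpha^++\alpha^-$, where $\alpha^-$ collects the arcs of grade less than $w(i)$. Let $k$ be the largest grade among $o$ and the arcs of $\alpha^-$, so that $j\leq k\leq w(i)$.

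Put $\theta=\beta+\alpha^+$. It contains $x_i$ but not $x_o$, and $\theta^t$ contains $x_o$. Also $\theta^z$ contains $x_i$, because the outputs in $\alpha^+$ belong to wires from $s$ and do not depend on $x_i$. Cancel $i$ and $o$ with this form.

The retained forward vectors are those with $\theta(x)=0$. For $m>j$, (i) gives $\theta=\alpha^-$ on $F_m$. Hence $F_m$ loses at most one dimension, and none for $m>k$. Moreover, $\alpha^-$ vanishes on the retained part of $F_m$ for every $m>j$.

The retained backward vectors are those with $y_o=0$, and they become $y+y_i\theta$. If $y\in B_m$ and $y_i\neq0$, then every arc of $\theta$ has grade at least $w(i)\geq m$. So the support condition is preserved. Hence $B_m$ loses at most one dimension, and none for $m>j$.

If $k=j$, we have deleted the cycle $\{i,o\}$ of grade $j$ at cost $j$, and are done.

If $k>j$, choose an arc $f$ of grade $k$ in $\alpha^-$. Substitute $\alpha^-$ for $x_f$, which is allowed because all arcs of $\alpha^-$ enter $t$. Then lower the grade of $f$ to $j$. For $m\leq j$, nothing more is lost. For $m>j$, the retained forward vectors now vanish on $f$, so they all survive. The backward vectors with $y_f=0$ are unchanged and also survive. This is one condition for $j<m\leq k$, where no backward dimension had been lost, and it holds automatically for $m>k$.

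The total cost is therefore $k$. Since $f$ is parallel to $o$ and now has the grade that $o$ had, the resulting graded digraph is a copy of $D-\{i,f\}$. The cycle $\{i,f\}$ has grade $k$ in $D$, so we are done.

\emph{Removing $z$.} Suppose all arcs at $z$ are visited without reaching Case 1 or Case 4. Delete the idle arcs. Replace each wire by one arc between the neighbors of $z$, with the smaller of its two grades, and keep the coefficients at the neighbors.

A forward vector vanishes on idle outputs and has equal values on the two arcs of a wire. So it gives a new forward vector with the same support condition. This map is injective: a vector in its kernel is supported on idle inputs, whose values are determined by the arcs entering the neighbors of $z$. By symmetry the same holds for backward vectors, so the change costs 0.

The new digraph is loopless and has fewer arcs, and its underlying graph is a minor of the old one. Induction gives the required family in it. These cycles expand to arc-disjoint closed trails of $D$, and each trail contains a directed cycle of at least the same grade. \hfill$\square$

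\subsection*{Proof of (b)$\Rightarrow$(c) in Theorem \ref{class}}
We begin with an observation. Let a theta consist of paths $P_1,P_2,P_3$. Let $Q$ be an ear with both ends on $P_1$, and suppose its ends are not the two poles. As $G$ is simple, either $Q$ or the part of $P_1$ between its ends is long. Exchanging them if necessary, assume $Q$ is long. Likewise, assume $P_3$ is long. Then $P_1\cup P_2$ is two-eared, with ears $Q$ and $P_3$. So (b) excludes such an ear.

Let $H$ be a block that is neither an edge nor a theta. Since $H$ is 2-connected, every proper subgraph with at least two nodes has an ear. In particular, $H$ contains a theta with at least three paths. Choose one that is maximal for its poles, and take an ear of it. By maximality and the observation, the ear joins inner nodes of two different paths. Hence $H$ contains a subdivision $H_0$ of $K_4$, with branch nodes $a,b,c,d$.

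Suppose $H\neq H_0$, and let $Q$ be an ear of $H_0$ with ends $p,q$. If both ends lie on one subdivided edge, say $ab$, the observation applies to the theta with paths $abc$, $ac$, $adc$. Otherwise we may assume that $p$ is an inner node of $ab$ and that $q$ is not on $ab$. By symmetry, two cases remain.
\begin{itemize}
\item $q$ is an inner node of $ac$. The cycle through $p,b,c,q$, closed by $Q$, has the long ears $paq$ and $bdc$.
\item $q$ lies on $cd$ and $q\neq d$. The cycle through $p,b,c,q$, closed by $Q$, has the long ears $pac$ and $bdq$.
\end{itemize}
Both contradict (b), so $H=H_0$. Finally, two disjoint subdivided edges, say $ac$ and $bd$, would be long ears of the cycle $abcd$. Thus $H$ has the form stated in (c). \hfill$\square$

\end{document}
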